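\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rsum}{R_{\mathrm{sum}}}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Exact Threshold for the Optimality of Independent Dithering\\ in Gaussian Federated Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients who do not trust the aggregator can hide their updates behind correlated noise that largely cancels in the sum. Compressing such updates leads to the Gaussian K\"orner--Marton problem, in which $N$ separate encoders describe jointly Gaussian vectors to a server that wants only their sum. We determine when independent dithered quantization followed by binning, that is, Gaussian Berger--Tung coding, is optimal at high resolution. For every pair of sources, and for a family of $N$ sources that contains all exchangeable ones, its sum rate is asymptotically optimal \emph{if and only if at most one summand has a larger variance than the sum}. In the interior of this range, it attains the entire rate region exactly at every distortion below a positive constant. Outside the range, a new folding scheme saves an amount of rate that does not vanish with the distortion. For the difference of two sources with equal variances, the threshold is at correlation $1/2$, below the value $3/5$ at which nested lattice codes overtake binning.
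\end{abstract}

\section{Introduction}
In federated learning (FL), a parameter server (PS) trains a model by repeatedly summing high-dimensional updates from its clients \cite{mcmahan}. The updates are quantized to save bandwidth and perturbed to obtain differential privacy (DP). Has{\i}rc{\i}o\u{g}lu and G\"und\"uz \cite{hg} showed that, when the PS is trusted, one operation can serve both purposes: each client independently applies a subtractively dithered quantizer whose error is Gaussian. They left two directions open, an untrusted PS and joint quantization. Later papers developed other ways of compressing with a prescribed error law \cite{hegazy,kobus,ppr}. This paper asks whether the architecture itself, with an independent additive quantization error at each client, is optimal among all vector quantization schemes.

For independent Gaussian updates, it is known to be. With an untrusted PS, however, a standard remedy is to add negatively correlated noise, such as pairwise Gaussian masks \cite{gopa}. Recovering the sum of negatively correlated Gaussian sources from separate descriptions is the quadratic Gaussian version \cite{kp} of the K\"orner--Marton problem \cite{km}. It is a standard example of a problem in which independent quantization and binning can be beaten by codes that share an algebraic structure. To our knowledge, the point at which independent quantization stops being optimal has not been identified, even for two clients. We locate it for the following class of sources.

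\begin{defn}
A positive definite $N\times N$ covariance matrix $\Sigma$ is \emph{sum-coupled} if all off-diagonal entries of $\Sigma^{-1}$ are equal.
\end{defn}

Every $2\times2$ covariance is sum-coupled, and so is every exchangeable one. For this class, our main result (\cref{thm:main}) says that independent dithering and binning has the optimal high-resolution sum rate if and only if
\begin{equation}\label{eq:criterion}
\Var(X_i)\le \Var(X_1+\dots+X_N)\quad\text{for all but at most one client } i .
\end{equation}
When these inequalities are strict, we obtain the whole rate region, with no asymptotic gap, at all sufficiently small distortions. Both directions follow from results for general covariances (\cref{thm:fold,thm:converse}). For weak masks, we also obtain the minimum sum rate at every distortion (\cref{thm:allD}).

Earlier work mostly concerns $X_1-cX_2$, for unit-variance sources with correlation $\rho\in(0,1)$. For $c<0$, the Berger--Tung scheme \cite{berger,tung} with Gaussian test channels is optimal \cite{wtv}, through a connection with the CEO problem \cite{oohama}. For $c>0$, Krithivasan and Pradhan \cite{kp} showed that nested lattices can do better. Wagner \cite{wagner} improved their scheme and gave outer bounds; see also \cite{mat}. In particular, he showed that Berger--Tung coding is within one bit of the minimum sum rate if $\max(c,1/c)>2$. Yang and Xiong \cite{yx} proved that its sum rate is optimal when $c$ is small or large and the distortion is \emph{above} a threshold, and they determined the sum rate to within $1.18$ bits in general. For $c>0$, condition \eqref{eq:criterion} reads $2\rho\le\max(c,1/c)$. Thus, at small distortions, we close Wagner's gap completely, on a larger set of parameters, and show that the result fails beyond the boundary of that set.

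The idea of the converse is that a server which knows the sum can reuse the decoder. If $\Var(X_i)$ is smaller than the variance of the sum, then the sum is a better observation of the other clients' data than $X_i$ is. The server can therefore simulate a fresh client $i$, decode again, and separate that client's contribution from the rest. A comparison of this kind underlies the known sufficient conditions for the optimality of Slepian--Wolf coding in the lossless binary problem \cite{ck,nw}. To make it exact for lossy codes, we combine it with conditioning that makes the sources independent \cite{oohama,wa}, and with the semidefinite ordering of error covariances used in \cite{wcw}. The folding scheme uses the two-layer architecture of Ahlswede and Han \cite{ah}. Its new feature is a first layer that identifies distant points, so that the ambiguity left to the server is almost always one that preserves the sum.

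\section{Problem Setting}
There are $N\ge2$ clients and a PS. Let $X$ be an $N\times m$ matrix with i.i.d.\ $\mathcal N(0,\Sigma)$ columns, where $\Sigma\succ0$, and let $K=\Sigma^{-1}$. Client $i$ holds the row $X_i$, and the PS wants $Z=\sum_iX_i$. Nonzero weights in the sum can be absorbed into $\Sigma$. Variances are per coordinate and logarithms are natural. For $S\subseteq[N]$, we write $X_S$ for the rows in $S$, $\Sigma_S$ for the principal submatrix, and $\one_S$ for the indicator vector, with $\one=\one_{[N]}$ and $e_i=\one_{\{i\}}$.

A code may use any dimension $m$ and any randomness $\Omega$ that is independent of $X$ and known to all parties. Client $i$ sends a discrete message $M_i$, which is a function of $(X_i,\Omega)$. The PS computes $\hat Z$ from $M=(M_1,\dots,M_N)$ and $\Omega$. The code achieves rates $(R_1,\dots,R_N)$ and distortion $D$ if
\[
H(M_i\mid\Omega)\le mR_i\quad(i\in[N]),\qquad \E\|Z-\hat Z\|^2\le mD .
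\]
This covers both fixed-length and prefix-free messages. Let $\mathcal R(D)$ be the closure of the set of rate vectors achieved with distortion $D$, and let $\Rsum(D)$ be the least value of $\sum_iR_i$ on it.

For $q\in(0,\infty)^N$ and $Q=\diag(q)$, define
\begin{align}
d(q)&=\one^\top(K+Q^{-1})^{-1}\one=\min_{\gamma\in\R^N}\left\{(\one-\gamma)^\top\Sigma(\one-\gamma)+\gamma^\top Q\gamma\right\},\label{eq:d}\\
f_T(q)&=\tfrac12\log\det(\Sigma+Q)-\tfrac12\log\det(\Sigma+Q)_{T^c}-\tfrac12\sum_{i\in T}\log q_i .\label{eq:f}
\end{align}
The Gaussian Berger--Tung region $\mathcal B(D)$ is the closure of the set of rate vectors for which some $q$ satisfies $d(q)\le D$ and $\sum_{i\in T}R_i\ge f_T(q)$ for every nonempty $T\subseteq[N]$. As $D\to0$, its least sum rate is $r(D)+o(1)$, where
\begin{equation}\label{eq:r}
r(D)=\tfrac12\log\frac{N^N\det\Sigma}{D^N}.
\end{equation}
Indeed, $q_i=D/N$ gives the upper bound. For the lower bound, $d(q)\le D$ forces the minimizer in \eqref{eq:d} to tend to $\one$. Hence $\sum_iq_i\le(1+o(1))D$, and the AM--GM inequality applies. Time sharing does not change this expansion, because $r$ is convex and a code of distortion $D$ can spend at most a fraction $\sqrt D$ of the time at distortions above $\sqrt D$.

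\textbf{Threat Model:} The PS is honest but curious. The vector $X_i$ is the update of client $i$ \emph{after} privacy noise has been added, and it is the only data available to that client's encoder. Every code is then a post-processing of $X$ and inherits its DP guarantee, even though the PS knows $\Omega$. The Gaussian law is a modeling assumption used to measure rate and distortion.

\section{Proposed Method}
We use two standard facts. The first concerns subtractive dithering \cite{zf,oe}. For a lattice $\Lambda\subset\R^n$, let $\mathsf Q_\Lambda$ be the nearest-point map, $v(\Lambda)$ the volume of the Voronoi cell, and $q(\Lambda)$ the second moment per coordinate of a uniform point of the cell.

\begin{lemma}\label{lem:dither}
If $U$ is uniform on the Voronoi cell, then $\mathsf Q_\Lambda(x+U)-U-x$ is uniform on the cell for every $x$. For every $\varepsilon>0$, there are $n$ and $\Lambda\subset\R^n$ with
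$\frac12\log(2\pi e\,q(\Lambda))-\frac1n\log v(\Lambda)<\varepsilon$.
\end{lemma}

The last expression is scale invariant and continuous in a basis of $\Lambda$. By choosing a rational basis and rescaling, we may assume that $\mathbb Z^n\subseteq\Lambda$. The second fact concerns lossless coding \cite{sw,cover,km,ah}.

\begin{lemma}\label{lem:lossless}
For memoryless sources with side information $U$ at the decoder, the following can be done with vanishing error probability.
\begin{enumerate}
\item[(a)] Separately encoded discrete sources $A_1,\dots,A_N$ of finite entropy can be recovered if $\sum_{i\in T}R_i>H(A_T\mid A_{T^c},U)$ for all nonempty $T$. In particular, any sum rate above $H(A\mid U)$ is attainable.
\item[(b)] If $J_1$ and $J_2$ take values in $\mathbb F_3^n$, then $J_1+J_2$ can be recovered when both encoders apply a suitable common linear map, at any rate above $H(J_1+J_2\mid U)$ each.
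\end{enumerate}
\end{lemma}

The baseline is independent dithering followed by binning, as in \cite{zb}. Client $i$ uses a multiple $\Lambda_i$ of the lattice in \cref{lem:dither}, with $q(\Lambda_i)=q_i$. On each block of $n$ coordinates, it computes $\lambda_i=\mathsf Q_{\Lambda_i}(X_i+U_i)$ with an independent dither $U_i$. The vectors $V_i=\lambda_i-U_i$ have covariance $\Sigma+Q$, averaged over the block. Since $V_i$ determines $(\lambda_i,U_i)$, the maximum entropy bound gives
\begin{equation}\label{eq:baseline}
H(\lambda_T\mid\lambda_{T^c},U)=h(V_T\mid V_{T^c})-\sum_{i\in T}\log v(\Lambda_i)\le n\left(f_T(q)+N\varepsilon\right).
\end{equation}
The PS recovers $\lambda$ by \cref{lem:lossless}(a) and outputs $\sum_i\gamma_iV_i$, where $\gamma$ is the minimizer in \eqref{eq:d}. Here and below, the output is projected onto the ball of radius $\sqrt{2m\Var Z}$, so decoding failures add only $o(1)$ to the distortion as $m\to\infty$. Shrinking $q$ slightly absorbs this term. Therefore
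\begin{equation}\label{eq:inner}
\mathcal B(D)\subseteq\mathcal R(D).
\end{equation}

The baseline conveys every $\lambda_i$, although the PS needs only their sum. In the proposed scheme, given in \cref{alg:fold}, two of the clients first apply the \emph{fold}
\[
F(x)=x-LJ(x),\qquad J(x)=1\{0\le x<L\},
\]
to each coordinate. The fold lays $[0,L)$ on top of $[-L,0)$. The PS may then be unable to distinguish $(x_1,x_2)$ from $(x_1-L,x_2+L)$, but it has no need to. A second layer resolves only those ambiguities that change the sum.

\begin{algorithm}[t]
\caption{Dithered quantization with folding\label{alg:fold}}
\begin{algorithmic}
\STATE \textbf{Parameters:} a width $L$, an integer $t\ge1$, and the lattice $\Lambda'=(L/t)\Lambda\supseteq L\mathbb Z^n$.
\STATE \textbf{Client $i$:}
\FOR{each block of $n$ coordinates}
\STATE Draw the dither $U_i$ from the shared randomness and set $\lambda_i=\mathsf Q_{\Lambda'}(X_i+U_i)$.
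\STATE If $i\le2$, set $A_i=F(\lambda_i)$ and $J_i=J(\lambda_i)\in\{0,1\}^n$. Otherwise set $A_i=\lambda_i$.
\ENDFOR
\STATE Encode the blocks $A_i$ by \cref{lem:lossless}(a). If $i\le2$, also encode the blocks $J_i$ by \cref{lem:lossless}(b).
\STATE \textbf{PS:}
\STATE Decode $A=(A_1,\dots,A_N)$ with side information $U$.
\STATE Decode $J_1+J_2\in\{0,1,2\}^n$ with side information $(A,U)$.
\STATE On each block, output $\sum_iA_i+L(J_1+J_2)-\sum_iU_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fold}
Let $\Sigma\succ0$ be arbitrary. If $2K_{ij}>\max(K_{ii},K_{jj})$ for some $i\ne j$, then
\[
\limsup_{D\to0}\ \left[\Rsum(D)-r(D)\right]<0 .
\]
\end{theorem}

\begin{proof}
Relabel the clients so that $\{i,j\}=\{1,2\}$. First consider a single unquantized column $x\sim\mathcal N(0,\Sigma)$ with density $\varphi$. Put $\bar x=(F(x_1),F(x_2),x_3,\dots,x_N)$ and
\[
G(L)=H\left(J(x_1),J(x_2)\mid\bar x\right)-2H\left(J(x_1)+J(x_2)\mid\bar x\right).
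\]
We show that $G(L)>0$ for large $L$. The fold is a piecewise translation, so the law of $x$ given $\bar x$ is proportional to $\varphi$ on the at most four preimages of $\bar x$. Let $w=e_1-e_2$, $a=w^\top Kw$ and $b=\min(K_{11},K_{22})$. The hypothesis says that $a<b$.

Suppose that $L>2$, that $x$ lies in the unit ball centered at $Lw/2$, and that $w^\top K(x-Lw/2)\ge0$. Then $x-Lw$ has the same fold as $x$, and $\varphi(x-Lw)\ge\varphi(x)$. The true preimage thus has conditional probability at most $1/2$. On this half ball, $\varphi\ge e^{-aL^2/8-O(L)}$. Hence
\[
H\left(J(x_1),J(x_2)\mid\bar x\right)\ge e^{-aL^2/8-O(L)} .
\]
A preimage with a different value of $J(x_1)+J(x_2)$ has the form $x+Lu$, where $u\in\{\pm e_1,\pm e_2,\pm(e_1+e_2)\}$. Since $K_{12}>0$, all six vectors satisfy $u^\top Ku\ge b$. Using $\log(1+y)\le\sqrt y$ and the subadditivity of the square root,
\[
H\left(J(x_1)+J(x_2)\mid\bar x\right)\le\E\log\Big(1+\sum_u\frac{\varphi(x+Lu)}{\varphi(x)}\Big)
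\le\sum_u\E\sqrt{\frac{\varphi(x+Lu)}{\varphi(x)}}=\sum_ue^{-L^2u^\top Ku/8}.
\]
Therefore $G(L)\ge e^{-aL^2/8-O(L)}-12e^{-bL^2/8}$, which is positive for large $L$. Fix such an $L$. It does not depend on $D$ or $\varepsilon$.

Now run \cref{alg:fold}, and write $q_t=q(\Lambda)L^2/t^2$. When decoding succeeds, the output is $\sum_iV_i$, whose distortion is $Nq_t$. The pair $(A,(J_1,J_2))$ is in bijection with $\lambda$. So the sum rate can be brought arbitrarily close to
\begin{equation}\label{eq:foldrate}
\tfrac1nH(\lambda\mid U)-\tfrac1n\left[H(J_1,J_2\mid A,U)-2H(J_1+J_2\mid A,U)\right].
\end{equation}

Let $t\to\infty$ with $n$ fixed. Then $\lambda\to X$ on a block, and almost surely no entry of $X$ lies in $L\mathbb Z$. Since $L\mathbb Z^n\subseteq\Lambda'$, the shifts that lead from $\lambda$ to the other lattice preimages of its fold are eventually the same as the shifts for $X$. Given $U$, the probability of a lattice point is the integral of a positive continuous density over a cell whose diameter tends to zero. Ratios of these probabilities therefore converge to the corresponding ratios of densities. Thus the conditional law of $(J_1,J_2)$ given $(A,U)$ converges almost surely to the product of the $n$ unquantized conditional laws. The alphabet of $(J_1,J_2)$ is finite, so by bounded convergence the bracket in \eqref{eq:foldrate} tends to $nG(L)$.

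Given $D$, take the least $t$ with $Nq_t<D$. Then $Nq_t/D\to1$ as $D\to0$. By \eqref{eq:baseline}, the rate \eqref{eq:foldrate} is at most $r(D)+N\varepsilon-G(L)+o(1)$. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Converse and Exact Threshold}
Fix an arbitrary code. We measure how much its messages add to the precision of a Gaussian observation. By a \emph{Gaussian observation} we mean a matrix $Y$ such that the columns of $(X,Y)$ are i.i.d., jointly Gaussian and independent of $\Omega$.

Let $S\subseteq[N]$ and $B\succeq\Sigma_S^{-1}$. Choose a Gaussian observation $Y$ given which each column of $X_S$ has covariance $B^{-1}$. With $\hat X_S=\E[X_S\mid M_S,Y,\Omega]$, define
\begin{gather*}
C^S(B)=\tfrac1m\E\left[(X_S-\hat X_S)(X_S-\hat X_S)^\top\right],\qquad
\Pi^S(B)=C^S(B)^{-1}-B,\\
\eta^S(B)=\tfrac1mH(M_S\mid Y,\Omega).
\end{gather*}
We omit the superscript when $S=[N]$.

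These quantities depend on $Y$ only through $B$. Indeed, the conditional law of $(X_S,M_S,\Omega)$ given $Y$ is determined by $B$ and $\E[X_S\mid Y]$, and the latter has i.i.d.\ $\mathcal N(0,\Sigma_S-B^{-1})$ columns. This is what allows us to substitute one observation for another. Since $M_S$ is discrete, the posterior of $X_S$ has a density. Hence $0\prec C^S(B)\preceq B^{-1}$ and $\Pi^S(B)\succeq0$. We also write
\[
\Phi(B,P)=\tfrac12\log\det(I+B^{-1}P).
\]

\begin{lemma}\label{lem:precision}
Let $B'\succeq B\succeq\Sigma_S^{-1}$.
\begin{enumerate}
\item[(a)] $\Pi^S(B)\preceq\Pi^S(B')$.
\item[(b)] If $B=B_1\oplus B_2$ is block diagonal for a partition $S=S_1\cup S_2$, then $\Pi^S(B)=\Pi^{S_1}(B_1)\oplus\Pi^{S_2}(B_2)$ and $\eta^S(B)=\eta^{S_1}(B_1)+\eta^{S_2}(B_2)$.
\item[(c)] Let $S=[N]$ and $T\subseteq[N]$, and let $B^{[T]}=((B^{-1})_T)^{-1}$ be the marginal precision on $T$. Then $\Pi(B)\succeq\Pi^T(B^{[T]})\oplus0$.
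\item[(d)] With $P=\Pi^S(B)$ and $P'=\Pi^S(B')$,
\[
\Phi(B,P)-\Phi(B',P)\ \le\ \eta^S(B)-\eta^S(B')\ \le\ \Phi(B,P')-\Phi(B',P').
\]
Moreover, $\eta^S(B)\ge\Phi(B,P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W^\top W=B'-B$, and let $\Xi$ be an independent matrix of standard normal entries. The observation $(Y,\sqrt t\,WX_S+\Xi)$ has precision $B_t=B+t(B'-B)$.

(a) From the observation at $t=1$, together with $M_S$ and $\Omega$, one can compute $W(X_S-\hat X_S)+\Xi$. Estimate $X_S-\hat X_S$ linearly from this, using the same matrix on every column. The best such estimate has average error covariance $(C^S(B)^{-1}+W^\top W)^{-1}$. The conditional mean is at least as good in the semidefinite order. Hence $C^S(B')^{-1}\succeq C^S(B)^{-1}+B'-B$.

(b) Given $(Y,\Omega)$, the pairs $(X_{S_1},M_{S_1})$ and $(X_{S_2},M_{S_2})$ are independent.

(c) Write $X_{T^c}=AX_T+(\text{a function of }Y)+\Xi'$, where $\Xi'$ is independent of $(X_T,Y,\Omega)$ and has column covariance $\Gamma\succ0$. The error in estimating $X$ from $(M_T,Y,\Omega)$ is $(\mathcal E,A\mathcal E+\Xi')$, where $\mathcal E=X_T-\hat X_T$. Its inverse covariance is
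\[
\left(C^T(B^{[T]})^{-1}\oplus0\right)+[-A\ \ I]^\top\Gamma^{-1}[-A\ \ I].
\]
The same expression with $B^{[T]}$ in place of $C^T(B^{[T]})^{-1}$ equals $B$. So this inverse covariance is $B+(\Pi^T(B^{[T]})\oplus0)$. Using the remaining messages can only reduce the error covariance.

(d) The I-MMSE identity \cite{gsv} states that $\frac{d}{dt}I(\xi;\sqrt t\,\xi+\Xi)=\frac12\E\|\xi-\E[\xi\mid\sqrt t\,\xi+\Xi]\|^2$ for every square-integrable $\xi$ independent of $\Xi$. Take $\xi=WX_S$. We have
\[
I(M_S;\xi+\Xi\mid Y,\Omega)=I(\xi;\xi+\Xi\mid Y,\Omega)-I(\xi;\xi+\Xi\mid M_S,Y,\Omega).
\]
Applying the identity to both terms gives
\[
\eta^S(B)-\eta^S(B')=\frac12\int_0^1\tr\left[(B'-B)\left(B_t^{-1}-(B_t+\Pi^S(B_t))^{-1}\right)\right]dt .
\]
The integrand is increasing in $\Pi^S(B_t)$, which lies between $P$ and $P'$ by (a). Replacing $\Pi^S(B_t)$ by either constant and integrating gives the two bounds. For the last claim, take $B'=B+sI$, let $s\to\infty$, and use $\eta^S(B')\ge0$.
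\end{proof}

The next theorem applies to general covariances. In its hypothesis, $B$ is the precision of $X$ given a noisy copy of the sum. Condition \eqref{eq:reveal} says that this noisy sum is at least as informative about $X_S$ as some observation that makes $X_S$ and $X_{S^c}$ independent. It always holds for $S=[N]$.

\begin{theorem}\label{thm:converse}
Let $p\ge0$ and $\kappa<\infty$ satisfy $B:=K+p\one\one^\top\preceq\kappa I$. Let $\mathcal S$ be a family of nonempty subsets of $[N]$ such that
\begin{equation}\label{eq:reveal}
K\preceq B^{[S]}\oplus\kappa I_{S^c}\qquad\text{for all }S\in\mathcal S,
\end{equation}
and suppose that the vectors $\one_S$, $S\in\mathcal S$, span $\R^N$. Write $e_i=\sum_{S\in\mathcal S}c_{iS}\one_S$ and put $c_0=\sum_i(\sum_S|c_{iS}|)^2$. Then
\[
\mathcal R(D)=\mathcal B(D)\qquad\text{for all }\ 0<D\le\frac1{\kappa(4c_0+5)} .
\]
\end{theorem}

\begin{proof}
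By \eqref{eq:inner}, it suffices to take a code with distortion $D$ and find $q'$ such that $d(q')\le D$ and $\sum_{i\in T}R_i\ge f_T(q')$ for all nonempty $T$. We use throughout that $\Sigma\succeq I/\kappa$, $p\le\kappa$ and $\kappa D\le1/4$.

\emph{Step 1: a Gaussian scheme associated with the code.} The distortion constraint implies
\begin{equation}\label{eq:dist}
\one^\top(K+\Pi(K))^{-1}\one=\one^\top C(K)\one\le D .
\end{equation}
By \cref{lem:precision}(b), $\Pi(\kappa I)$ is diagonal, with entries $\pi_i$, say. By (a) and \eqref{eq:dist}, $\sum_i(\kappa+\pi_i)^{-1}\le D$, so every $\pi_i$ is positive. Put $q_i=1/\pi_i$. Then (a) gives
\begin{equation}\label{eq:chain}
\Pi(K)\preceq\Pi(B)\preceq Q^{-1}.
\end{equation}
In particular, the slack $\delta:=D-d(q)$ is nonnegative.

\emph{Step 2: given the noisy sum, the messages are almost as informative as this scheme.} For $P\succeq0$, let
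\[
\nu_P(\beta)=\sup_x\left\{2\beta^\top x-x^\top Px\right\}.
\]
This quantity is decreasing in $P$ and additive over diagonal blocks. It is finite only when $\beta$ is in the range of $P$, and it equals $\beta^\top P^{-1}\beta$ when $P$ is invertible.

Let $u=(K+\Pi(K))^{-1}\one$ and $\beta=\Pi(K)u$. Then $\one-\beta=Ku$ and $\nu_{\Pi(K)}(\beta)=u^\top\Pi(K)u$. So \eqref{eq:dist} reads
\[
(\one-\beta)^\top\Sigma(\one-\beta)+\nu_{\Pi(K)}(\beta)\le D .
\]
Hence $\|\one-\beta\|^2\le\kappa D\le1/4$, and every $\beta_i$ is at least $1/2$. Taking $\gamma=\beta$ in \eqref{eq:d} also gives
\begin{equation}\label{eq:slack}
\nu_{\Pi(K)}(\beta)\le\beta^\top Q\beta+\delta .
\end{equation}

Fix $S\in\mathcal S$ and put $P_S=\Pi^S(B^{[S]})$. By \eqref{eq:reveal} and \cref{lem:precision}(a)--(c),
\begin{equation}\label{eq:key}
\Pi(K)\preceq P_S\oplus Q_{S^c}^{-1}\qquad\text{and}\qquad P_S\oplus0\preceq\Pi(B).
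\end{equation}
The first relation and \eqref{eq:slack} yield $\nu_{P_S}(\beta_S)\le\beta_S^\top Q_S\beta_S+\delta$. Let $\beta^S\in\R^N$ be $\beta_S$ padded with zeros. The second relation then yields
\[
\nu_{\Pi(B)}(\beta^S)\le(\beta^S)^\top Q\beta^S+\delta .
\]
Since $\beta_ie_i=\sum_Sc_{iS}\beta^S$, the vectors $\beta^S$ span $\R^N$. So $\Pi(B)$ is invertible. Let $\Delta=\Pi(B)^{-1}-Q$. By \eqref{eq:chain} we have $\Delta\succeq0$, and we have just shown that $(\beta^S)^\top\Delta\beta^S\le\delta$ for all $S\in\mathcal S$. The triangle inequality for the seminorm defined by $\Delta$ gives $\beta_i^2\Delta_{ii}\le(\sum_S|c_{iS}|)^2\delta$. Therefore
\begin{equation}\label{eq:trace}
\tr\Delta\le4c_0\delta .
\end{equation}

\emph{Step 3: the rates.} We apply the lower bound of \cref{lem:precision}(d) from $K$ to $B$, and then from $B$ to $\kappa I$. For every $P\succeq0$,
\[
\Phi(K,P)-\Phi(B,P)=\tfrac12\log\frac{\det B}{\det K}-\tfrac12\log\left(1+p\,\one^\top(K+P)^{-1}\one\right).
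\]
By \eqref{eq:dist}, the value at $P=\Pi(K)$ is at least the value at $P=Q^{-1}$ minus $p\delta/2$. For every $P\succ0$,
\[
\Phi(B,P)-\Phi(\kappa I,P)=\tfrac12\log\det(P^{-1}+B^{-1})-\tfrac12\log\det(P^{-1}+I/\kappa).
\]
When $P^{-1}$ changes from $Q$ to $Q+\Delta$, the first log-determinant does not decrease. By concavity, the second increases by at most $\kappa\tr\Delta$. With \eqref{eq:trace}, we obtain
\begin{equation}\label{eq:all}
\eta(K)-\eta(\kappa I)\ge\Phi(K,Q^{-1})-\Phi(\kappa I,Q^{-1})-\tfrac12\kappa(4c_0+1)\delta .
\end{equation}
For a nonempty $T$, the upper bound in \cref{lem:precision}(d) gives
\begin{equation}\label{eq:rest}
\eta^{T^c}(\Sigma_{T^c}^{-1})-\eta^{T^c}(\kappa I)\le\Phi(\Sigma_{T^c}^{-1},Q_{T^c}^{-1})-\Phi(\kappa I,Q_{T^c}^{-1}),
\end{equation}
where all terms are zero if $T=[N]$. By (b) and the last claim of (d),
\begin{equation}\label{eq:own}
\eta(\kappa I)-\eta^{T^c}(\kappa I)=\eta^T(\kappa I)\ge\Phi(\kappa I,Q_T^{-1}).
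\end{equation}
Finally, $\sum_{i\in T}R_i\ge\frac1mH(M_T\mid M_{T^c},\Omega)=\eta(K)-\eta^{T^c}(\Sigma_{T^c}^{-1})$, while $f_T(q)=\Phi(K,Q^{-1})-\Phi(\Sigma_{T^c}^{-1},Q_{T^c}^{-1})$. Combining \eqref{eq:all}--\eqref{eq:own} gives
\begin{equation}\label{eq:almost}
\sum_{i\in T}R_i\ge f_T(q)-\tfrac12\kappa(4c_0+1)\delta .
\end{equation}

\emph{Step 4: spending the slack.} By \eqref{eq:almost}, the code saves at most $O(\delta)$ in rate. The Gaussian scheme can use the same slack to save an amount of order $\delta/D$, as follows.

Let $\gamma$ be the minimizer in \eqref{eq:d}, and put $\omega=\gamma^\top Q\gamma$. As before, $\gamma_i\ge1/2$, so $0<\tr Q\le4\omega$. Also $\omega+\delta\le D$. Set $q'=(1+\delta/\omega)q$. Using the same $\gamma$ in \eqref{eq:d} shows that $d(q')\le d(q)+\delta=D$.

When $q$ is replaced by $q'$ in \eqref{eq:f}, the first term grows by at most $\frac12\kappa(\delta/\omega)\tr Q\le2\kappa\delta$. The second term does not grow. The third falls by at least
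\[
\tfrac12\log(1+\delta/\omega)\ge\frac{\delta}{2(\omega+\delta)}\ge\frac{\delta}{2D}.
\]
Together with \eqref{eq:almost}, this gives
\[
\sum_{i\in T}R_i\ge f_T(q')+\frac\delta2\left(\frac1D-\kappa(4c_0+5)\right)\ge f_T(q').\qedhere
\]
\end{proof}

For example, suppose that $\Var(X_i\mid Z)<\Var(X_i\mid X_{[N]\setminus\{i\}})$ for all but at most one $i$. For each such $i$, we have $B^{[\{i\}]}>K_{ii}$ when $p$ is large, and then \eqref{eq:reveal} holds for $S=\{i\}$ when $\kappa$ is large. These singletons and $[N]$ give a spanning family. \Cref{thm:converse} thus covers a neighborhood of every diagonal covariance, with arbitrary signs of correlation.

For sum-coupled covariances, \cref{thm:fold,thm:converse} meet.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be sum-coupled.
\begin{enumerate}
\item[(i)] If $\Var X_i<\Var Z$ for all but at most one $i$, then there is $D_0>0$ such that $\mathcal R(D)=\mathcal B(D)$ for all $0<D\le D_0$.
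\item[(ii)] If $\Var X_i\le\Var Z$ for all but at most one $i$, then $\Rsum(D)-r(D)\to0$ as $D\to0$.
\item[(iii)] If $\Var X_i>\Var Z$ for at least two values of $i$, then $\limsup_{D\to0}[\Rsum(D)-r(D)]<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $K=\diag(k_1,\dots,k_N)+h\one\one^\top$ and $Z_{-i}=Z-X_i$. Gaussian regression gives $X_i=-a_iZ_{-i}+W_i$, where $a_i=h/K_{ii}$ and $W_i$ is independent of the other rows. Thus $Z=(1-a_i)Z_{-i}+W_i$, and
\begin{equation}\label{eq:sign}
\Var Z-\Var X_i=(1-2a_i)\Var Z_{-i}=\frac{k_i-h}{K_{ii}}\Var Z_{-i}.
\end{equation}

(i) By \eqref{eq:sign}, we may assume that $k_i>h$ for all $i<N$. Let $\mathcal S$ consist of $[N]$ and the sets $S_i=[N]\setminus\{i\}$, $i<N$. Their indicator vectors span $\R^N$. Taking a Schur complement in $B=K+p\one\one^\top$ gives
\[
B^{[S_i]}=\diag(k_j:j\ne i)+h_i\one\one^\top,\qquad h_i=\frac{(h+p)k_i}{h+p+k_i}.
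\]
Since $h_i\to k_i$ as $p\to\infty$, we can fix $p$ with $h_i>h$ for all $i<N$. For $x\in\R^N$ and $y=\sum_{j\ne i}x_j$,
\[
x^\top\left[(B^{[S_i]}\oplus\kappa)-K\right]x=(h_i-h)y^2-2hyx_i+(\kappa-K_{ii})x_i^2 .
\]
This is nonnegative once $\kappa\ge K_{ii}+h^2/(h_i-h)$. Choose $\kappa$ this large for all $i<N$, and also so that $B\preceq\kappa I$. \Cref{thm:converse} now applies.

(ii) The upper bound on $\Rsum$ follows from \eqref{eq:inner}. For the lower bound, let $\varepsilon>0$ and write $X=X'+Y$, where $X'$ and $Y$ are independent Gaussian matrices and $X'$ has column precision $K+\varepsilon I$. A code for $X$ gives a code for $X'$ with the same distortion and no larger rates. To see this, include $Y$ in the shared randomness, let client $i$ add $Y_i$ before encoding, and let the PS subtract $\sum_iY_i$. By \eqref{eq:sign}, $X'$ satisfies the hypothesis of (i). Hence
\[
\Rsum(D)\ge r(D)-\tfrac12\log\det(I+\varepsilon\Sigma)-o(1).
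\]
Let $D\to0$ and then $\varepsilon\to0$.

(iii) By \eqref{eq:sign}, there are $i\ne j$ with $h>\max(k_i,k_j)$. This is the condition $2K_{ij}>\max(K_{ii},K_{jj})$ of \cref{thm:fold}.
\end{proof}

\section{Examples}
We evaluate the results for pairwise masks. Let $X_i=G_i+\sum_{j\ne i}\Theta_{ij}$. The $G_i$ have variance $\sigma^2$ and represent the updates together with their independent noise. The masks $\Theta_{ij}=-\Theta_{ji}$ have variance $\tau^2$. The $G_i$ and the $\Theta_{ij}$ with $i<j$ are mutually independent and Gaussian. Then $\Sigma$ has eigenvalue $\sigma^2$ on $\one$ and eigenvalue $s=\sigma^2+N\tau^2$ on $\one^\perp$. Since $\Var X_i=\sigma^2+(N-1)\tau^2$ and $\Var Z=N\sigma^2$, the threshold in \cref{thm:main} is $\tau=\sigma$ for every $N$.

This threshold has an interpretation in terms of privacy. Suppose the updates are negligible next to the noise. Each client is then protected from the PS by a Gaussian mechanism of variance $1/K_{ii}$, and a trusted PS would need to add only this much noise to the sum. The price of distrust is the factor $K_{ii}\Var Z=1+(N-1)\sigma^2/s$. It equals $N$ without masks and $2N/(N+1)$ at the threshold. So independent dithering and binning remains optimal at high resolution from the local model to within a factor of two of the trusted model.

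For weak masks, the restriction to small distortions can be removed.

\begin{theorem}\label{thm:allD}
Let $\tau\le\sigma/N$ and $0<D<N\sigma^2$, and put $q_D=\sigma^2D/(N\sigma^2-D)$. Then
\[
\Rsum(D)=\frac12\log\left(1+\frac{\sigma^2}{q_D}\right)+\frac{N-1}2\log\left(1+\frac{s}{q_D}\right).
\]
\end{theorem}

\begin{proof}
The right side is $f_{[N]}(q_D\one)$, and $d(q_D\one)=D$, so it is achievable. For the converse, let the clients permute their encoders by a shared uniformly random permutation. This preserves the sum rate and the distortion, and makes $\Pi(B)$ exchangeable whenever $B$ is. By \eqref{eq:dist}, the eigenvalue of $\Pi(K)$ on $\one$ is $1/q_0$ for some $0<q_0\le q_D$.

Put $t=s/(N+1)$ and $\kappa=1/t$. Let $B^{-1}$ have eigenvalue $t$ on $\one$ and $s$ on $\one^\perp$. Its diagonal entries equal $Nt$, and $Nt\le\sigma^2$ by hypothesis. Hence $K\preceq B\preceq\kappa I$ and $K\preceq I/(Nt)$. By \cref{lem:precision}(a) and (b), we have $\Pi^{\{i\}}(1/(Nt))\ge1/q_0$ for every $i$, and $\Pi(\kappa I)=I/(q_0-g)$ for some $0\le g<q_0$.

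By (c), $\Pi(B)\succeq e_ie_i^\top/q_0$ for every $i$. So $\Pi(B)$ is invertible and $\tr\Pi(B)^{-1}\le Nq_0$. By (a), the eigenvalue of $\Pi(B)^{-1}$ on $\one$ is at least $q_0-g$. Its eigenvalue on $\one^\perp$ is therefore at most $q_0+g/(N-1)$. Applying (d) from $K$ to $B$, from $B$ to $\kappa I$, and at $\kappa I$ gives
\[
2\sum_iR_i\ge\log\frac{q_0+\sigma^2}{q_0+t}+(N-1)\log\left(1+\frac{Nt}{q_0+t+g/(N-1)}\right)+N\log\left(1+\frac t{q_0-g}\right).
\]
The right side is convex in $g$, and its derivative at $g=0$ is
\[
\frac{Nt}{q_0+t}\left(\frac1{q_0}-\frac1{q_0+s}\right)>0 .
\]
It is therefore at least its value at $g=0$, which is $2f_{[N]}(q_0\one)\ge2f_{[N]}(q_D\one)$.
\end{proof}

Above the threshold, we compare with the nested lattice scheme of \cite{kp}. It achieves all rates with $\sum_ie^{-2R_i}\le D/\Var Z$, so its sum rate here is $R_{\mathrm{lat}}(D)=\frac N2\log(N^2\sigma^2/D)$. This is below $r(D)$ only if $(s/\sigma^2)^{N-1}>N^N$. Consequently, when
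\[
N+1<s/\sigma^2\le N^{N/(N-1)},
\]
folding beats both this scheme and Gaussian Berger--Tung coding, as well as time sharing between them, at all small distortions.

The saving over $R_{\mathrm{lat}}$ is limited. If $\tau\ge\sigma$, split each mask into independent parts of variances $\sigma^2$ and $\tau^2-\sigma^2$, and make the second part public, as in the proof of \cref{thm:main}(ii). Applying that theorem at $\tau=\sigma$ gives
\[
\Rsum(D)\ge R_{\mathrm{lat}}(D)-\frac12\log\frac{N^N}{(N+1)^{N-1}}-o(1).
\]
Thus, for every mask strength, the optimal high-resolution rate per client is determined to within $(\log N)/(2N)$ nats.

For $N=2$, changing the sign of $X_2$ gives the difference of two sources with correlation $\rho=\tau^2/(\sigma^2+\tau^2)$. \Cref{tab:results} collects the consequences for this case.

\begin{table}[ht]
\centering
\caption{The difference of two equal-variance Gaussian sources with correlation $\rho$. BT denotes Gaussian Berger--Tung coding.\label{tab:results}}
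\smallskip
\begin{tabular}{lll}
\toprule
Correlation & Distortion & Result\\
\midrule
$0<\rho\le1/5$ & all $D$ & BT attains the minimum sum rate\\
$0<\rho<1/2$ & $D\le D_0(\rho)$ & BT attains the entire rate region\\
$\rho=1/2$ & $D\to0$ & the sum-rate gap of BT tends to zero\\
$1/2<\rho<1$ & $D\to0$ & folding beats BT by a positive constant\\
$1/2<\rho\le3/5$ & $D\to0$ & folding also beats $R_{\mathrm{lat}}$ by a positive constant\\
$1/2\le\rho<1$ & $D\to0$ & $R_{\mathrm{lat}}$ is within $\frac12\log_2\frac43<0.21$ bit of optimal\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For sum-coupled Gaussian sources, which include all pairs of sources, a comparison of variances decides whether independent dithering and binning is optimal at high resolution. On one side of the threshold it attains the full rate region at all small distortions. On the other side, folding the quantizer outputs of two clients improves on it. Several questions remain open. We have not determined the exact rate beyond the threshold, where the gain we prove for folding is small. At the threshold itself we prove only asymptotic optimality, and large distortions are covered only for weak masks. For covariances that are not sum-coupled, there is a gap between the conditions of \cref{thm:fold,thm:converse}.

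\end{document}
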